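\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ball}{\mathcal{H}^{d_x}_{k,B}}
\newcommand{\Lip}{\Pi_{\mathrm{Lip}}}
\allowdisplaybreaks

\title{Minimax-optimal Exploration in Continuous-Time RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

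\begin{document}
\maketitle

\begin{abstract}
An agent that controls an ordinary differential equation can observe a whole curve in each episode, but the known regret bounds for kernel dynamics are no better than if it observed one point. In this paper, we determine the optimal regret for dynamics in a Mat\'ern RKHS of smoothness $\nu>1$. With $d_x$ states, $d_u$ inputs and $d=d_x+d_u$, the minimax regret over $N$ episodes is bounded if $\nu>d-1$. Otherwise it equals $N^{1-\alpha}$ up to logarithmic factors, where
\[
\alpha=\min\Big\{\frac{\nu}{d_u},\ \frac{\nu+1/2}{d-1},\ \frac{\nu+1}{d}\Big\}.
\]
Earlier bounds were at least $\sqrt N$, and were trivial for $\nu\le d/2$. The rate is attained by the planner of COMBRL (Iten et al., 2025), which uses one model and an intrinsic reward, once this reward is calibrated along trajectories instead of pointwise. The lower bound holds even if the agent sees every trajectory in full and without noise. We also improve the regret bound of COMBRL for every well-calibrated model, and remove its factor $\sqrt N$ for every bounded kernel.
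\end{abstract}

\section{Introduction}

Many control systems are described by ordinary differential equations (ODEs), and model-based reinforcement learning (RL) can learn these equations without fixing a time step \citep{yildiz}. For the episodic problem, \citet{treven} prove that their algorithm OCORL has regret $\cO(\beta_N\sqrt{\cI_NN})$, where $\beta_N$ is a confidence width and $\cI_N$ is the model complexity. OCORL optimizes jointly over policies and plausible models. The COMBRL algorithm of \citet{iten} instead plans on a single model and adds the epistemic uncertainty to the reward. Their main theorem is
\begin{equation}\label{eq:source}
R_N\le\cO\Big(\sqrt{\cI_N^3\,N}\Big).
\end{equation}
For Gaussian process (GP) models with $n$ equidistant measurements in episode $n$, the two bounds read $\tilde\cO(\gamma_N\sqrt N)$ and $\tilde\cO(\gamma_N^{3/2}\sqrt N)$, where $\gamma_N$ is the maximum information gain. A Mat\'ern kernel of smoothness $\nu$ in $d$ dimensions has $\gamma_N=\tilde\cO(N^{d/(2\nu+d)})$ \citep{vakili21}. The resulting bounds are sublinear only for $\nu>d/2$ and $\nu>d$, respectively. Neither work gives a lower bound.

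In this work, we find the optimal rate for every $\nu>1$, the range in which the RKHS norm controls the Lipschitz constant. With $d_x$ states, $d_u$ inputs and $d=d_x+d_u$, the rate is governed by
\begin{equation}\label{eq:alpha}
\alpha=\min\Big\{\frac{\nu}{d_u},\ \frac{\nu+1/2}{d-1},\ \frac{\nu+1}{d}\Big\}.
\end{equation}
Table~\ref{tab:rates} shows that each of the three terms can be the smallest. Since $\alpha>\nu/d$, the exponent $1-\alpha$ is even below the exponent $1-\nu/d$ of noise-free kernel bandits on the state-action space.

\begin{table}[ht]
\centering
\caption{Regret for Mat\'ern dynamics. Logarithmic factors are omitted from the powers of $N$.}
\label{tab:rates}
\smallskip
\begin{tabular}{c|cc|cc}
\toprule
$(d_x,d_u,\nu)$ & COMBRL & OCORL & Minimax (this work) & Smallest term in \eqref{eq:alpha}\\
\midrule
$(2,1,5/2)$ & trivial & $N^{7/8}$ & bounded & third\\
$(2,1,3/2)$ & trivial & trivial & $N^{1/6}$ & third\\
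$(4,1,5/2)$ & trivial & trivial & $N^{3/10}$ & third\\
$(6,2,5/2)$ & trivial & trivial & $N^{4/7}$ & second\\
$(1,3,3/2)$ & trivial & trivial & $N^{1/2}$ & first\\
\bottomrule
\end{tabular}
\end{table}

Two features of continuous time account for the gain. First, a moving trajectory leaves a small cell quickly, so an unexplored cell costs little, and one episode explores many cells. Second, a pointwise confidence bound allows the model error to spend its whole RKHS norm near any one point. No function can do so at all points of a curve at once. We use this to build an intrinsic reward that may be smaller than the model error at individual points, but still dominates its integral along every trajectory, up to a small slack.

\paragraph{Contributions}
\begin{itemize}
\item We propose T-COMBRL, which keeps the single-model planner of COMBRL and uses a trajectory-calibrated intrinsic reward with a constant weight. For every well-calibrated model it improves \eqref{eq:source} by a factor $\sqrt{\cI_N}$. For every bounded kernel, with the measurement schedule of the earlier works, its regret is $\cO(\gamma_{N^2}\sqrt{\log N}+\log N)$ (Theorem~\ref{thm:general}).
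\item For Mat\'ern dynamics, we prove regret $\cO(N^{1-\alpha}\log^3N)$ if $\nu\le d-1$, and $\cO(1)$ if $\nu>d-1$ (Theorem~\ref{thm:upper}). This is our main result.
\item We prove a lower bound that matches it up to the logarithmic factor, for all algorithms and all measurement strategies (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Problem setting}

We use the setting of \citet{treven} and \citet{iten}. Let $d_x,d_u\ge1$, let $\cU\subset\R^{d_u}$ be bounded, and put $\cZ=\R^{d_x}\times\cU$. The agent knows an initial state $x_0$, a horizon $T$, a reward $r:\R^d\to\R$ and a class $\Pi$ of policies $\pi:\R^{d_x}\to\cU$. The dynamics $f^*:\R^d\to\R^{d_x}$ are unknown. For a policy $\pi$ and dynamics $f$, let $z^{\pi,f}(t)=(x(t),\pi(x(t)))$, where
\[
\dot x(t)=f\big(x(t),\pi(x(t))\big),\qquad x(0)=x_0 .
\]
For a function $\varphi$ on $\cZ$ we write
\[
J_\varphi(\pi,f)=\int_0^T\varphi\big(z^{\pi,f}(t)\big)\,dt .
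\]
The optimal policy $\pi^*$ maximizes $J_r(\cdot,f^*)$ over $\Pi$. As in the earlier works, we assume that maxima over $\Pi$ are attained and that planning problems are solved exactly.

In episode $n$ the agent deploys $\pi_n\in\Pi$, which produces $z_n=z^{\pi_n,f^*}$ with state component $x_n$.

\begin{definition}[Measurement selection strategy, \citealp{treven}]
A measurement selection strategy (MSS) assigns to episode $n$ a set of $m_n$ times $t_{n,i}\in[0,T]$. The agent observes $z_{n,i}=z_n(t_{n,i})$ and $\dot x_n(t_{n,i})+\epsilon_{n,i}$, where $\epsilon_{n,i}$ is noise. The MSS is equidistant if $t_{n,i}=iT/m_n$ for $i=1,\dots,m_n$.
\end{definition}

\subsection{Related work}

The closest works are \citet{treven} and \citet{iten}. Our planning objective is that of \citet{iten}, which goes back to \citet{sombrl} in discrete time. For stochastic differential equations and general function classes, \citet{zhao} obtain a suboptimality that decays as the inverse square root of the number of measurements. In noise-free Mat\'ern bandits, the optimal regret has order $N^{1-\nu/d}$ for $\nu<d$ and is bounded for $\nu\ge d$; see \citet{iwazaki}, \citet{liu} and the references there. To our knowledge, no minimax rate was known for RL with ODE dynamics in a Mat\'ern RKHS. Appendix~\ref{app:related} covers further work and the origins of our tools.

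\subsection{Performance measure}

We measure performance by the cumulative regret
\[
R_N=\sum_{n=1}^Nr_n,\qquad r_n=J_r(\pi^*,f^*)-J_r(\pi_n,f^*).
\]
By the minimax regret we mean the largest value, over known $r$ and $\Pi$, of $\inf\sup_{f^*}\E R_N$. The infimum is over all algorithms and MSSs, and $r,\Pi,f^*$ satisfy the assumptions below.

\subsection{Assumptions}

The first four assumptions are taken from \citet{iten}, except that we do not need the uncertainty $\sigma_n$ to be Lipschitz. Unmarked norms are Euclidean.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
The functions $f^*$ and $r$ have Lipschitz constants $L_f$ and $L_r$. Every $\pi\in\Pi$ has Lipschitz constant $L_\pi$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
The vectors $\epsilon_{n,i}$ are i.i.d., with centered $\sigma$-sub-Gaussian coordinates.
\end{assumption}

\begin{assumption}[Well-calibration]\label{ass:cal}
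After $n$ episodes, a statistical model provides $\mu_n,\sigma_n:\cZ\to\R^{d_x}$ and a number $\beta_n$ that is nondecreasing in $n$. With probability at least $1-\delta$, for all $n\ge0$,
\[
f^*\in\cM_n=\big\{f:\ |f_j(z)-\mu_{n,j}(z)|\le\beta_n\sigma_{n,j}(z)\text{ for all }z\in\cZ,\ j\le d_x\big\}.
\]
\end{assumption}

\begin{assumption}[RKHS dynamics]\label{ass:rkhs}
For a kernel $k$ on $\R^d$ with $k(z,z)\le\sigma_{\max}$, we have $f^*\in\ball=\{f:\norm{f_j}_k\le B\text{ for all }j\le d_x\}$.
\end{assumption}

\begin{assumption}[Mat\'ern kernel]\label{ass:matern}
The kernel $k$ is a Mat\'ern kernel of smoothness $\nu>1$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d_x,d_u,T,\cU,L_f,L_r,L_\pi,\sigma,B$ and $k$.

Every $f\in\ball$ satisfies $\norm{f(z)}\le V=B\sqrt{d_x\sigma_{\max}}$. Its trajectories are therefore $(1+L_\pi)V$-Lipschitz in time, and they stay in a fixed half-open cube $Q_0\subset\R^d$ with center $(x_0,0)$ and side $D\le C$. Under Assumption~\ref{ass:matern}, $\norm{\cdot}_k$ is equivalent to the norm of the Sobolev space $H^s(\R^d)$ with $s=\nu+d/2$ \citep{kanagawa}. Since $\nu>1$, Sobolev embedding gives all elements of $\ball$ a common Lipschitz constant. For the upper bound we take $L_f$ to be at least this constant.

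\section{T-COMBRL: Trajectory-calibrated Optimistic Model-Based RL}

\subsection{Optimistic planning objective}

Before episode $n$, the agent computes a model $f_n$ and an intrinsic reward $b_n\ge0$ from its data. It then deploys
\begin{equation}\label{eq:plan}
\pi_n\in\operatorname*{arg\,max}_{\pi\in\Pi}J_{r+\lambda b_n}(\pi,f_n),
\qquad \lambda=\Lambda L_r,\qquad \Lambda=(1+L_\pi)Te^{L_f(1+L_\pi)T}.
\end{equation}
COMBRL corresponds to $b_n=2\beta_{n-1}\norm{\sigma_{n-1}}$, which bounds the model error at each point. We ask for the following property instead.

\begin{definition}[Trajectory calibration]\label{def:traj}
The pair $(f_n,b_n)$ is $(L_b,\eta)$-trajectory-calibrated if $f_n$ is $L_f$-Lipschitz, $b_n$ is $L_b$-Lipschitz, and
\[
J_{\norm{f_n-f^*}}(\pi,f)\le J_{b_n}(\pi,f)+\eta\qquad\text{for all }\pi\in\Pi\text{ and }f\in\{f_n,f^*\}.
\]
\end{definition}

\begin{algorithm}[ht]
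\caption{T-COMBRL}
\begin{algorithmic}[1]
\For{episode $n=1,\dots,N$}
\State Compute $(f_n,b_n)$ by one of the two constructions of Section~\ref{sec:bonus}
\State Solve \eqref{eq:plan} for $\pi_n$
\State Deploy $\pi_n$, take the measurements prescribed by the MSS, and update the statistics
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The intrinsic reward \texorpdfstring{$b_n$}{b}}\label{sec:bonus}

\paragraph{The envelope reward.}
For a general well-calibrated model, let $f_n$ be any $L_f$-Lipschitz element of $\cM_{n-1}$, as in COMBRL. We replace the uncertainty by its largest $2L_f$-Lipschitz minorant,
\begin{equation}\label{eq:envelope}
b_n(z)=\inf_{z'\in\cZ}\big\{2\beta_{n-1}\norm{\sigma_{n-1}(z')}+2L_f\norm{z-z'}\big\}.
\end{equation}

\paragraph{The multiscale reward.}
For Mat\'ern dynamics, fix an accuracy $\eps\in(0,1]$ and an equidistant MSS with $m_n\ge1/\eps$. The construction has four parts.

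\emph{Model.} Put $t_{n,0}=0$ and $y_{n,i}=\frac{m_n}{T}\big(x_n(t_{n,i})-x_n(t_{n,i-1})\big)$. This is the average of $f^*(z_n(t))$ over $[t_{n,i-1},t_{n,i}]$, so
\begin{equation}\label{eq:labels}
\norm{y_{n,i}-f^*(z_{n,i})}_\infty\le C_1\eps,\qquad C_1=L_f(1+L_\pi)VT .
\end{equation}
Let $f_n$ be any element of $\ball$ with $\norm{y_{n',i}-f_n(z_{n',i})}_\infty\le C_1\eps$ for all $n'<n$ and all $i$. These constraints are feasible because $f^*$ satisfies them. By the representer theorem, one finite quadratic program per coordinate gives a solution.

\emph{Prices.} Let $\cQ_j$ be the partition of $Q_0$ into half-open cubes of side $D2^{-j}$, and let $\cQ=\bigcup_{j\ge0}\cQ_j$. For $Q\in\cQ_j$ with center $z_Q=(x_Q,u_Q)$, define
\begin{equation}\label{eq:price}
j_Q=j,\qquad \ell_Q=2^{-j},\qquad
w_Q=\Big(1+\frac{\norm{x_Q-x_0}_\infty}{D\ell_Q}\Big)^{-1},\qquad
a_Q=\min\Big\{\ell_Q^{\nu},\ \frac{\ell_Q^{2\nu}w_Q}{\eps}\Big\}.
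\end{equation}
We will see that a trajectory spends time at most $Cw_Q$ in $Q$. The first term of the price $a_Q$ is the usual pointwise error at scale $\ell_Q$. The second is a discount for cubes that are crossed quickly. The \emph{active} cubes form the finite set $\cA=\{Q\in\cQ:a_Q\ge\eps\}$.

\emph{Coverage.} Let $q=\lfloor s\rfloor+1$. Let $\phi_Q(z)\in\R^K$ list the monomials of degree less than $q$ in $(z-z_Q)/(D\ell_Q)$. Each active cube stores an invertible $K\times K$ matrix $A_Q$, initially $a_QI$. We say that $Q$ \emph{covers} $z$ if
\[
z\in Q\quad\text{and}\quad\norm{A_Q^{-1}\phi_Q(z)}_\infty\le2 .
\]
After each episode, every active cube that contains a newly measured point which it does not cover makes one \emph{exchange}. It picks such a point $z$ and an index $l$ with $|(A_Q^{-1}\phi_Q(z))_l|>2$, and replaces column $l$ of $A_Q$ by $\phi_Q(z)$. This is the barycentric spanner update of \citet{ak}.

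\emph{Reward.} With the matrices held at the start of episode $n$, and with $\inf\emptyset=\infty$, set
\begin{equation}\label{eq:multi}
b_n=C_0\bar b_n,\qquad
\bar b_n(z)=\min\Big\{1,\ \inf\big\{a_Q+\norm{z-z'}:\ Q\in\cA\text{ covers }z'\big\}\Big\}.
\end{equation}
The constant $C_0$ comes from Lemma~\ref{lem:calibrated} and depends only on known quantities.

\subsection{Theoretical results}

We begin with general models. Recall the model complexity of \citet{treven} and the maximum information gain of \citet{srinivas},
\[
\cI_N=\max_{\pi_1,\dots,\pi_N}\sum_{n=1}^N\int_0^T\norm{\sigma_{n-1}(z_n(t))}^2dt,
\qquad
\gamma_M=\sup_{z^1,\dots,z^M\in Q_0}\tfrac12\log\det\big(I+\sigma^{-2}[k(z^i,z^l)]_{i,l}\big).
\]

\begin{theorem}[General models]\label{thm:general}
Run T-COMBRL with the envelope reward.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass:lip} and~\ref{ass:cal}, for any MSS, with probability at least $1-\delta$ and for all $N$,
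\[
R_N\le C\beta_N\sqrt{\cI_NN}.
\]
\item[(b)] Under Assumptions~\ref{ass:lip}, \ref{ass:noise} and~\ref{ass:rkhs}, use an equidistant MSS and the GP posterior given the noisy derivatives. Put $M_N=\sum_{n\le N}m_n$ and $\Xi_N=\sum_{n\le N}1/m_n$, and take $\beta_N=B+\sqrt{2\gamma_{M_N}+2\log(d_x/\delta)}$. With probability at least $1-\delta$ and for all $N$,
\[
R_N\le C\Big(\gamma_{M_N}+\beta_N\sqrt{\gamma_{M_N}\Xi_N}+\Xi_N\Big).
\]
For $m_n=n$ and fixed $\delta$, this is $\cO(\gamma_{N^2}\sqrt{\log N}+\log N)$.
\end{enumerate}
\end{theorem}

\citet{iten} derive \eqref{eq:source} from a bound of order $\beta_N^2\sqrt{\cI_NN}$ by substituting $\beta_N^2=\cO(\cI_N)$. Part (a) removes one factor $\beta_N$, so planning on one model attains the bound of OCORL. Part (b) goes beyond both works under their own schedule $m_n=n$. For the RBF kernel, for example, it is polylogarithmic. It is not optimal for Mat\'ern kernels, which are the subject of our main result.

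\begin{theorem}[Mat\'ern dynamics]\label{thm:upper}
Let Assumptions~\ref{ass:lip}, \ref{ass:rkhs} and~\ref{ass:matern} hold, and let $\alpha$ be as in \eqref{eq:alpha}. Fix $N\ge1$ and $\eps=N^{-\min\{\alpha,1\}}$. With the multiscale reward and $m_n\ge1/\eps$ equidistant measurements per episode, every run of T-COMBRL satisfies
\[
R_N\le\begin{cases}CN^{1-\alpha}\log^3(2N)&\text{if }\nu\le d-1,\\ C&\text{if }\nu>d-1.\end{cases}
\]
\end{theorem}

The two cases are $\alpha\le1$ and $\alpha>1$, because $d_u\le d-1$. We note two extensions.

\emph{The schedule $m_n=n$ suffices, and $N$ need not be known.} Restart the algorithm at each episode $2^l$, tuned for $2^l$ episodes. Then $m_n\ge2^l\ge1/\eps$ throughout that block. Summing over blocks leaves the bound unchanged for $\alpha<1$, and multiplies it by $\log(2N)$ for $\alpha\ge1$.

\emph{Differencing exact states is not essential.} The proof uses the values $y_{n,i}$ only through \eqref{eq:labels}. Take $m=\lceil1/\eps\rceil$ grid intervals, and instead let $y_{n,i}$ be the average of $\lceil2\sigma^2\eps^{-2}\log(2d_xNm/\delta)\rceil$ noisy derivatives measured in the $i$th interval. By the sub-Gaussian tail bound and a union bound, \eqref{eq:labels} holds with $C_1+1$ in place of $C_1$, with probability at least $1-\delta$. The same regret bound follows on this event.

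Finally, no algorithm and no MSS can improve the exponent. Let $\Lip$ be the class of all $L_\pi$-Lipschitz policies.

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption~\ref{ass:matern} hold, let $x_0=0$ and $\cU=[-1,1]^{d_u}$, and fix any positive $B,T,L_f,L_r,L_\pi$. For every $N\ge1$ there are an $L_r$-Lipschitz reward and a class $\Pi\subseteq\Lip$ with the following property. For every randomized algorithm, even one that observes $z_n$ and $\dot x_n$ on all of $[0,T]$ without noise, some $L_f$-Lipschitz $f^*\in\ball$ gives
\[
\E R_N\ge c\,N^{\max\{1-\alpha,\,0\}}.
\]
If $\nu\ge3/2$, one can take $\Pi=\Lip$.
\end{theorem}

The three terms of $\alpha$ correspond to three ways of hiding a perturbation of width $h$ and bounded RKHS norm. If the system is at rest, a bump of height $h^\nu$ can sit at one of $h^{-d_u}$ inputs and acts for the whole episode. If the system moves, a perturbation of height $h^{\nu+1/2}$ can fill one of $h^{-(d-1)}$ tubes around trajectories. Alternatively, a bump of height $h^\nu$ can sit in one of $h^{-d}$ pockets, where it acts for a time $h$. In each case, $h$ is chosen so that there are about $N$ hiding places. All proofs are in Appendix~\ref{app:theory}.

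\section{Conclusion}

We determined the minimax regret of episodic continuous-time RL with Mat\'ern dynamics of smoothness $\nu>1$, up to a factor $\log^3N$, and up to a constant when $\nu>d-1$. One planning problem per episode, on a single model with an intrinsic reward, attains this rate.

The results are statistical, and we report no experiments. As in earlier work, planning is assumed to be exact and the constants are exponential in $T$. The constants and the cost of evaluating \eqref{eq:multi} also grow quickly with $d$. We leave open the logarithmic factor, the smallest number of measurements that permits the optimal rate, and whether the lower bound holds for the particular class $\Lip$ when $1<\nu<3/2$.

\appendix

\section{Additional related work}\label{app:related}

\subsection{Model-based and continuous-time reinforcement learning}

In discrete time, \citet{yang} obtain optimal regret for deterministic Lipschitz systems, and \citet{hu} do so for stochastic transitions with Sobolev regularity. \citet{flynn} bound the Bayesian regret of posterior sampling with GP dynamics, and \citet{bartos} analyze intrinsic rewards for linear-quadratic control. In continuous time, \citet{blanchet} obtain logarithmic regret for diffusions with a parametric drift. Estimating a H\"older vector field from given trajectories, without control or regret, is studied by \citet{schotz} and \citet{siebel}. Coverings by tubes, and with them the dimension $d-1$, appear in their snake model.

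\subsection{Origins of the techniques}

Lemma~\ref{lem:sim} is the Gr\"onwall estimate of \citet{treven}, and Lemma~\ref{lem:simple} adapts the optimism argument of \citet{iten}. Formula \eqref{eq:envelope} is the classical envelope of \citet{mcshane}. Setting aside the rounds in which a determinant grows by a constant factor is a standard device for linear bandits \citep[see][]{ay}. Local polynomials on dyadic cubes are used for kernel bandits by \citet{shekhar} and \citet{liu}. The latter also sums local Sobolev errors over cubes and bounds the number of queries charged to each cube. Lemma~\ref{lem:approx} is a form of the classical description of Besov spaces by piecewise polynomials \citep{devore}. Hiding a bump in one of many cells is the usual route to lower bounds \citep{bull}. What we add is the notion of trajectory calibration, the prices \eqref{eq:price} with their analysis through occupation times, and the three control problems of Appendix~\ref{app:lower}.

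\section{Theory}\label{app:theory}

\subsection{From trajectory calibration to regret}

\begin{lemma}\label{lem:sim}
Let $f,f'$ be $L_f$-Lipschitz, let $\varphi$ be $L_\varphi$-Lipschitz, and let $\pi\in\Pi$. Then
\[
|J_\varphi(\pi,f)-J_\varphi(\pi,f')|\le\Lambda L_\varphi\,J_{\norm{f-f'}}(\pi,f).
\]
\end{lemma}

\begin{proof}
Let $x,x'$ be the states under $f,f'$, and put $L=L_f(1+L_\pi)$. Adding and subtracting $f'(z^{\pi,f})$ in the integral equations gives
\[
\norm{x(t)-x'(t)}\le J_{\norm{f-f'}}(\pi,f)+L\int_0^t\norm{x(t')-x'(t')}\,dt'.
\]
By Gr\"onwall's inequality, $\norm{x(t)-x'(t)}\le e^{LT}J_{\norm{f-f'}}(\pi,f)$. Multiply by $L_\varphi(1+L_\pi)$ and integrate over $[0,T]$.
\end{proof}

\begin{lemma}\label{lem:simple}
Let Assumption~\ref{ass:lip} hold. If $(f_n,b_n)$ is $(L_b,\eta)$-trajectory-calibrated, then
\[
r_n\le\lambda(2+\Lambda L_b)\big(J_{b_n}(\pi_n,f^*)+\eta\big).
\]
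\end{lemma}

\begin{proof}
Put $Y=J_{b_n}(\pi_n,f^*)+\eta$. Then
\begin{align*}
J_r(\pi^*,f^*)&\le J_{r+\lambda b_n}(\pi^*,f_n)+\lambda\eta
&&\text{(Lemma~\ref{lem:sim} and calibration along $f_n$)}\\
&\le J_{r+\lambda b_n}(\pi_n,f_n)+\lambda\eta&&\text{(by \eqref{eq:plan})}\\
&\le J_{r+\lambda b_n}(\pi_n,f^*)+\Lambda(L_r+\lambda L_b)Y+\lambda\eta
&&\text{(Lemma~\ref{lem:sim} and calibration along $f^*$)}\\
&=J_r(\pi_n,f^*)+\lambda(2+\Lambda L_b)Y.&&\qedhere
\end{align*}
\end{proof}

Under Assumption~\ref{ass:rkhs}, $z_n$ is $C$-Lipschitz in time. For an equidistant MSS and an $L_b$-Lipschitz $b_n$, we therefore have
\begin{equation}\label{eq:riemann}
J_{b_n}(\pi_n,f^*)\le\frac{T}{m_n}\sum_{i=1}^{m_n}b_n(z_{n,i})+\frac{CL_b}{m_n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) Work on the event of Assumption~\ref{ass:cal}. Both $f_n$ and $f^*$ lie in $\cM_{n-1}$, and their difference is $2L_f$-Lipschitz. Hence, for all $z,z'\in\cZ$,
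\[
\norm{(f_n-f^*)(z)}\le2\beta_{n-1}\norm{\sigma_{n-1}(z')}+2L_f\norm{z-z'}.
\]
Thus $\norm{f_n-f^*}\le b_n\le2\beta_{n-1}\norm{\sigma_{n-1}}$ on $\cZ$. As an infimum of $2L_f$-Lipschitz functions, $b_n$ is $2L_f$-Lipschitz. So the pair is $(2L_f,0)$-trajectory-calibrated. Lemma~\ref{lem:simple} and the Cauchy--Schwarz inequality give
\[
R_N\le C\beta_N\sum_{n=1}^N\int_0^T\norm{\sigma_{n-1}(z_n(t))}\,dt\le C\beta_N\sqrt{NT\cI_N}.
\]

(b) For the GP posterior with noise parameter $\sigma^2$, Assumption~\ref{ass:cal} holds with the stated $\beta_n$. This is the confidence bound of \citet[Theorem~3.11]{ay}, with a union bound over coordinates. So the first part of the proof of (a) applies.

Let $\Sigma_n$ be the posterior covariance matrix of one coordinate at $z_{n,1},\dots,z_{n,m_n}$, given the earlier episodes. Put $\Gamma_n=\log\det(I+\sigma^{-2}\Sigma_n)\ge0$. By the Schur complement formula, $\sum_{n\le N}\Gamma_n\le2\gamma_{M_N}$. Hence at most $2\gamma_{M_N}$ episodes have $\Gamma_n>1$. Each of them has $r_n\le C$, because all trajectories stay in $Q_0$. In the other episodes,
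\[
1+\sigma^{-2}\operatorname{tr}\Sigma_n\le e^{\Gamma_n}\le1+2\Gamma_n,
\qquad\text{so}\qquad
\frac1{m_n}\sum_{i}\norm{\sigma_{n-1}(z_{n,i})}\le\sigma\sqrt{\frac{2d_x\Gamma_n}{m_n}}.
\]
For these, Lemma~\ref{lem:simple} and \eqref{eq:riemann} give $r_n\le C\beta_N\sqrt{\Gamma_n/m_n}+C/m_n$. Summing with the Cauchy--Schwarz inequality proves the bound. For $m_n=n$ we have $M_N\le N^2$ and $\Xi_N\le1+\log N$.
\end{proof}

\subsection{Analysis of Mat\'ern dynamics}

In this subsection, Assumptions~\ref{ass:lip}, \ref{ass:rkhs} and~\ref{ass:matern} hold. Constants do not depend on $\eps$.

We first record some consequences of \eqref{eq:price}. We have $\norm{x_Q-x_0}_\infty\le D(1-\ell_Q)/2$. If $Q'$ is the parent of $Q$, then $\norm{x_Q-x_{Q'}}_\infty=D\ell_Q/2$, which gives $w_{Q'}\le2w_Q$. Since $\eps\le1$, it follows that
\begin{equation}\label{eq:facts}
\ell_Q\le w_Q\le1,\qquad \ell_Q^{2\nu+1}\le a_Q\le\ell_Q,\qquad a_{Q_0}=1,\qquad a_{Q'}\le2^{2\nu+1}a_Q .
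\end{equation}
For $0\le i\le j$, let $\cQ_{ij}=\{Q\in\cQ_j:2^{-i-1}<w_Q\le2^{-i}\}$. These sets partition $\cQ$. For $Q\in\cQ_{ij}$, each coordinate of $x_Q$ is within $2^{i+1}$ side lengths of that of $x_0$, so
\begin{equation}\label{eq:count}
|\cQ_{ij}|\le C\,2^{id_x+jd_u}.
\end{equation}
Finally, put $\kappa=\max\{1,(1+L_\pi)VT\}$ and $Q^+=\{z:\operatorname{dist}(z,Q)\le\kappa\ell_Q\}$.

The next lemma expresses that the speed of an autonomous Lipschitz system changes by at most a constant factor during an episode. A trajectory that gets far from $x_0$ can therefore never linger.

\begin{lemma}[Occupation time]\label{lem:occ}
For every $L_f$-Lipschitz $f$, every $\pi\in\Pi$ and every $Q\in\cQ$, the trajectory $z^{\pi,f}$ spends time at most $Cw_Q$ in $Q^+$.
\end{lemma}

\begin{proof}
Put $L=L_f(1+L_\pi)$ and $v=\dot x$. Then $\norm{v(t)-v(t')}\le L\norm{x(t)-x(t')}$, so $v$ is Lipschitz on $[0,T]$ and $\norm{\dot v}\le L\norm v$ almost everywhere. By Gr\"onwall's inequality, for all $t,t'\in[0,T]$,
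\begin{equation}\label{eq:speed}
\norm{v(t)}\le e^{L|t-t'|}\norm{v(t')},\qquad \norm{v(t)-v(t')}\le\big(e^{L|t-t'|}-1\big)\norm{v(t')}.
\end{equation}
While the trajectory is in $Q^+$, the state lies in the ball of radius $\varrho=(\kappa+D\sqrt d)\ell_Q$ around $x_Q$. Put $X=\norm{x_Q-x_0}$. If $X\le2\varrho$, then $w_Q\ge c$, and the trivial bound $T$ suffices.

Suppose that $X>2\varrho$ and that the ball is visited. The state then travels a distance of at least $X/2$. By \eqref{eq:speed}, its speed is always at least $v_0=X/(2Te^{LT})$. Split $[0,T]$ into $\lceil3LT\rceil$ intervals of length at most $1/(3L)$. Since $e^{1/3}-1<1/2$, \eqref{eq:speed} shows that on each interval the component of $x$ along the velocity at its left endpoint increases at rate at least $v_0/2$. The time spent in the ball during that interval is thus at most $4\varrho/v_0$. The total is at most $C\ell_Q/X$. This is at most $Cw_Q$, because $X>D\ell_Q$ implies $w_Q\ge D\ell_Q/(2X)$.
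\end{proof}

For a continuous function $g$, let $e_Q(g)=\min_P\sup_Q|g-P|$, where $P$ ranges over polynomials of degree less than $q$.

\begin{lemma}[Local approximation]\label{lem:approx}
For $g\in H^s(\R^d)$, we have $\sum_{Q\in\cQ}\ell_Q^{-2\nu}e_Q(g)^2\le C\norm g_{H^s}^2$.
\end{lemma}

\begin{proof}
We have $q>s>d/2$. Sobolev embedding and the Bramble--Hilbert lemma \citep{dupont}, rescaled from the unit cube, give for $\varphi\in H^q(\R^d)$
\begin{equation}\label{eq:bh}
e_Q(\varphi)\le C\ell_Q^{q-d/2}|\varphi|_{H^q(Q)},\qquad
\sup_Q|\varphi|\le C\ell_Q^{-d/2}\big(\norm\varphi_{L^2(Q)}+\ell_Q^q|\varphi|_{H^q(Q)}\big).
\end{equation}
Here $|\cdot|_{H^q}$ is the $L^2$ norm of the derivatives of order $q$.

Write $g=\sum_{i\ge0}g_i$, where $g_0$ contains the frequencies of norm at most $1$, and $g_i$ those of norm in $(2^{i-1},2^i]$. The series converges uniformly because $\hat g\in L^1$. The numbers $Y_i=2^{is}\norm{g_i}_{L^2}$ satisfy $\sum_iY_i^2\le C\norm g_{H^s}^2$, and $|g_i|_{H^q}\le C2^{iq}\norm{g_i}_{L^2}$.

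Consider the seminorm $E_j(\varphi)=(\sum_{Q\in\cQ_j}e_Q(\varphi)^2)^{1/2}$. For $i\le j$, the first bound in \eqref{eq:bh} gives $E_j(g_i)\le C2^{-j(q-d/2)}2^{iq}\norm{g_i}_{L^2}$. For $i>j$, the second bound, applied at level $i$, gives
\[
E_j(g_i)^2\le\sum_{Q\in\cQ_j}\sup_Q|g_i|^2\le\sum_{Q\in\cQ_i}\sup_Q|g_i|^2\le C2^{id}\norm{g_i}_{L^2}^2 .
\]
Together,
\[
2^{j\nu}E_j(g)\le C\sum_{i\le j}2^{-(j-i)(q-s)}Y_i+C\sum_{i>j}2^{-(i-j)\nu}Y_i .
\]
The right side is the convolution of $(Y_i)$ with a summable sequence. Young's inequality gives $\sum_j2^{2j\nu}E_j(g)^2\le C\sum_iY_i^2$.
\end{proof}

We now come to the key step. The local error may exceed the price $a_Q$ on some cubes. The two lemmas above show that the excess integrates to $\cO(\eps)$ along any trajectory.

\begin{lemma}[Calibration]\label{lem:calibrated}
There is a constant $C_0$ such that, whatever policies were deployed before episode $n$, the pair $(f_n,C_0\bar b_n)$ is $(C_0,C\eps)$-trajectory-calibrated.
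\end{lemma}

\begin{proof}
The model $f_n\in\ball$ is $L_f$-Lipschitz, and $\bar b_n$ is $1$-Lipschitz by \eqref{eq:multi}. Let $g$ be a coordinate of $f_n-f^*$. Then $\norm g_{H^s}\le C$, $|g|\le2V$, and $g$ is $2L_f$-Lipschitz. By \eqref{eq:labels}, $|g|\le2C_1\eps$ at all points measured so far. Write $e_Q=e_Q(g)=\ell_Q^\nu\xi_Q$. Lemma~\ref{lem:approx} gives $\sum_Q\xi_Q^2\le C$.

\emph{Step 1: covered points.} Let $Q\in\cA$ cover $z'$, and let $P=\mathbf p^\top\phi_Q$ attain $e_Q$. Since $e_Q\le2V$, we have $\sup_Q|P|\le4V$. Equivalence of norms for polynomials on the unit cube gives $\norm{\mathbf p}_\infty\le C$. A column $\mathbf a$ of $A_Q$ is of one of two kinds. If it is $a_Q$ times a coordinate vector, then $|\mathbf p^\top\mathbf a|\le Ca_Q$. If it is $\phi_Q(\tilde z)$ for a measured point $\tilde z\in Q$, then $|\mathbf p^\top\mathbf a|=|P(\tilde z)|\le e_Q+2C_1\eps$. The vector $\phi_Q(z')$ is a combination of the $K$ columns with coefficients in $[-2,2]$. Therefore
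\begin{equation}\label{eq:covered}
|g(z')|\le e_Q+|P(z')|\le C(a_Q+e_Q+\eps).
\end{equation}

\emph{Step 2: errors and prices.} For every $Q$,
\begin{equation}\label{eq:amgm}
e_Q\le Ca_Q+\eps\,\xi_Q^2/w_Q .
\end{equation}
If $a_Q=\ell_Q^\nu$, this follows from $\xi_Q\le C$. Otherwise $a_Q=\ell_Q^{2\nu}w_Q/\eps$, and $e_Q$ is the geometric mean of $a_Q$ and $\eps\xi_Q^2/w_Q$.

\emph{Step 3: arbitrary points.} Define
\[
G(z)=\sum_{Q\in\cA}\frac{\xi_Q^2}{w_Q}\,\mathbf 1\{z\in Q^+\}.
\]
Let $z$ be arbitrary and let $Q\in\cA$ cover $z'$. If $z\in Q^+$, then \eqref{eq:amgm} gives $e_Q\le Ca_Q+\eps G(z)$. If $z\notin Q^+$, then $e_Q\le C\ell_Q^\nu\le C\ell_Q\le C\norm{z-z'}$. In both cases, \eqref{eq:covered} and the Lipschitz continuity of $g$ give
\[
|g(z)|\le C\big(a_Q+\norm{z-z'}+\eps+\eps G(z)\big).
\]
Take the infimum over $(Q,z')$ and recall that $|g|\le2V$. This yields $|g|\le C(\bar b_n+\eps+\eps G)$.

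\emph{Step 4: integration.} For $f\in\{f_n,f^*\}$ and $\pi\in\Pi$, Lemma~\ref{lem:occ} gives $J_G(\pi,f)\le C\sum_Q\xi_Q^2\le C$. Hence $J_{|g|}(\pi,f)\le CJ_{\bar b_n}(\pi,f)+C\eps$. Summing over the $d_x$ coordinates proves the lemma and defines $C_0$.
\end{proof}

\begin{lemma}[Total intrinsic reward]\label{lem:total}
Let $\Omega(\eps)=\sum_{Q\in\cA}(1+j_Q)a_Qw_Q$. Then
\[
\sum_{n=1}^NJ_{\bar b_n}(\pi_n,f^*)\le CN\eps+C\,\Omega(\eps).
\]
\end{lemma}

\begin{proof}
By Cramer's rule, an exchange multiplies $|\det A_Q|$ by more than $2$. The determinant starts at $a_Q^K$. All entries of $A_Q$ lie in $[-1,1]$, so Hadamard's inequality bounds it by $K^{K/2}$. By \eqref{eq:facts}, the cube $Q$ thus makes at most $K\log_2(\sqrt K/a_Q)\le C(1+j_Q)$ exchanges in total.

Let $\cA_n$ be the set of cubes that make an exchange after episode $n$. Fix a point $z=z_{n,i}$. Descend from $Q_0$ through the cubes containing $z$, and stop at the first cube $Q$ that is inactive or does not cover $z$ at the start of episode $n$. Such a cube exists because $\cA$ is finite. If $Q=Q_0$, then $\bar b_n(z)\le1=a_Q$. Otherwise its parent $Q'$ is active and covers $z$, so $\bar b_n(z)\le a_{Q'}\le2^{2\nu+1}a_Q$. Moreover, either $a_Q<\eps$ or $Q\in\cA_n$. Hence
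\begin{equation}\label{eq:charge}
\bar b_n(z_{n,i})\le C\eps+C\sum_{Q\in\cA_n}a_Q\mathbf 1\{z_{n,i}\in Q\}.
\end{equation}
An active cube has $1/m_n\le\eps\le a_Q\le\ell_Q$. So if $z_{n,i}\in Q$, the trajectory stays in $Q^+$ during $[t_{n,i-1},t_{n,i}]$. By Lemma~\ref{lem:occ}, $\frac T{m_n}|\{i:z_{n,i}\in Q\}|\le Cw_Q$. Combining this with \eqref{eq:riemann} and \eqref{eq:charge} gives
\[
J_{\bar b_n}(\pi_n,f^*)\le C\eps+C\sum_{Q\in\cA_n}a_Qw_Q .
\]
Now sum over $n$ and use the bound on the number of exchanges.
\end{proof}

\begin{lemma}[Sum of the prices]\label{lem:sum}
If $\nu\le d-1$, then $\Omega(\eps)\le C\eps^{1-1/\alpha}\log^3(2/\eps)$. If $\nu>d-1$, then $\Omega(\eps)\le C$.
\end{lemma}

\begin{proof}
Let $\nu>d-1$. By $a_Q\le\ell_Q^\nu$, \eqref{eq:count} and $i\le j$,
\[
\sum_{Q\in\cQ_{ij}}a_Qw_Q\le C2^{i(d_x-1)+j(d_u-\nu)}\le C2^{-j(\nu-d+1)}.
\]
Hence $\Omega(\eps)\le C\sum_j(1+j)^22^{-j(\nu-d+1)}\le C$.

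Let $\nu\le d-1$. Put $p=1/\alpha\ge1$, $p'=\min\{p,2\}$ and $\bar p=(p+p')/2$. We claim that
\begin{equation}\label{eq:exponents}
\nu p\ge d_u\qquad\text{and}\qquad\nu p+\bar p\ge d .
\end{equation}
The first inequality comes from the first term of \eqref{eq:alpha}. If $p\ge2$, then $\nu p+\bar p=(\nu+\frac12)p+1\ge d$ by the second term. If $p\le2$, then $\nu p+\bar p=(\nu+1)p\ge d$ by the third.

Let $Q$ be active and put $Y=\ell_Q^\nu w_Q/\eps$. Since $1\le p'\le2$, we have $a_Qw_Q=\eps\min\{Y,Y^2\}\le\eps Y^{p'}$. The condition $a_Q\ge\eps$ implies $\ell_Q^\nu\sqrt{w_Q}/\eps\ge1$. Therefore
\[
a_Qw_Q\le\eps Y^{p'}\Big(\frac{\ell_Q^\nu\sqrt{w_Q}}{\eps}\Big)^{p-p'}=\eps^{1-p}\,\ell_Q^{\nu p}\,w_Q^{\bar p}.
\]
By \eqref{eq:count} and \eqref{eq:exponents},
\[
\sum_{Q\in\cQ_{ij}\cap\cA}a_Qw_Q\le C\eps^{1-p}\,2^{id_x+jd_u-j\nu p-i\bar p}
=C\eps^{1-p}\,2^{-(j-i)(\nu p-d_u)-i(\nu p+\bar p-d)}\le C\eps^{1-p}.
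\]
Active cubes have $0\le i\le j\le\log_2(1/\eps)$. Summing over these pairs with weights $1+j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:simple}, \ref{lem:calibrated} and~\ref{lem:total} give $R_N\le CN\eps+C\Omega(\eps)$. If $\nu\le d-1$, then $\eps=N^{-\alpha}$ and $N\eps=\eps^{1-1/\alpha}=N^{1-\alpha}$. If $\nu>d-1$, then $N\eps=1$. In both cases, Lemma~\ref{lem:sum} completes the proof.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

We work in the setting of Theorem~\ref{thm:lower}. Call dynamics \emph{admissible} if they are $L_f$-Lipschitz and lie in $\ball$. All dynamics of sufficiently small $H^s$ norm are admissible. It is enough to construct $C$-Lipschitz rewards, since rescaling the reward only rescales the regret.

\begin{lemma}[Search]\label{lem:search}
Fix $r$ and $\Pi$. Let $f^0,\dots,f^M$ be admissible, with $f^i=f^0$ outside a set $W_i$ for each $i\ge1$. Let $I(\pi)$ be the set of $i\ge1$ such that $z^{\pi,f^0}$ meets $W_i$, and let $\operatorname{gap}_i(\pi)=\sup_{\pi'\in\Pi}J_r(\pi',f^i)-J_r(\pi,f^i)$. Suppose that, for some $\Delta>0$ and all $\pi\in\Pi$,
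\begin{enumerate}
\item[(i)] $\operatorname{gap}_i(\pi)\ge\Delta$ for all $i\ge1$ with $i\notin I(\pi)$, and
\item[(ii)] $\operatorname{gap}_0(\pi)\ge\Delta\,(|I(\pi)|-1)$.
\end{enumerate}
If $M\ge4N$, then every algorithm has $\E R_N\ge N\Delta/2$ under one of $f^0,\dots,f^M$.
\end{lemma}

\begin{proof}
We may assume that $\E R_N\le N\Delta$ under $f^0$. Then (ii) gives $\E\sum_n|I(\pi_n)|\le2N\le M/2$ under $f^0$. So there is an $i$ such that, with probability at least $1/2$, none of the $N$ trajectories meets $W_i$. Run the algorithm under $f^i$ with the same randomness. On this event the two runs coincide, by induction over episodes and uniqueness of ODE solutions. By (i), the regret under $f^i$ is then at least $N\Delta$.
\end{proof}

We give three families of instances. In each, $h\in(0,1]$ is below a sufficiently small constant, and $a\in(0,1]$ is a small constant independent of $h$. In any dimension, $\psi$ denotes a fixed smooth function with values in $[0,1]$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the open unit ball. We use the following estimate. Suppose that a smooth $g$ has a support of volume at most $Ch^{d_0}$, and that its derivatives of each order $l\le q$ are bounded by $Ch^{-l}$. Then H\"older's inequality on the Fourier side gives
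\begin{equation}\label{eq:bump}
\norm g_{H^s}\le C\norm g_{L^2}^{1-s/q}\norm g_{H^q}^{s/q}\le Ch^{d_0/2-s}.
\end{equation}
This is $Ch^{-\nu}$ for $d_0=d$, and $Ch^{-\nu-1/2}$ for $d_0=d-1$.

\begin{lemma}[A system at rest]\label{lem:rest}
For $\Pi=\Lip$, there is a family satisfying (i) and (ii) with $M\ge ch^{-d_u}$ and $\Delta=ch^\nu$.
\end{lemma}

\begin{proof}
Let $f^0=0$ and $r(z)=x_1$, the first state coordinate. Choose $3h$-separated inputs $u^1,\dots,u^M\in\cU$ with $M\ge ch^{-d_u}$. Let $W_i$ be the open ball of radius $h$ around $(0,u^i)$, and set
\[
f^i(z)=ah^\nu\,\psi\Big(\frac{z-(0,u^i)}h\Big)\,(1,0,\dots,0).
\]
By \eqref{eq:bump}, $f^i$ is admissible for small $a$. Under $f^0$, each trajectory is a single point and has return $0$. So $|I(\pi)|\le1$, which gives (ii). If $i\notin I(\pi)$, the return of $\pi$ under $f^i$ is also $0$. If $aT\le1/2$, the constant policy $u^i$ has $x_1(t)=ah^\nu t\le h/2$ under $f^i$, and its return is $ah^\nu T^2/2$. This gives (i).
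\end{proof}

\paragraph{A moving system.}
The other two families perturb a clock coupled to a chain of integrators. Put $d'=d_x-1$ and write $z=(x_1,\omega)$, where
\[
\omega=(x_2,\dots,x_{d_x},u_1,\dots,u_{d_u})\in\R^{d-1}.
\]
Let $F(z)=(1,\omega_2,\dots,\omega_{d'+1})\in\R^{d_x}$, so that $F=1$ if $d_x=1$. For $\pi\in\Lip$, let $\zeta^\pi(\tau)$, $\tau\in[0,2]$, be the trajectory of $\pi$ under $F$. We call it the \emph{orbit} of $\pi$. Its first coordinate is $\tau$, it stays in $[-2,2]^d$, and it is $C$-Lipschitz in $\tau$.

Let $f^0=v\chi F$, where $\chi$ is smooth, compactly supported, and equal to $1$ on $[-3,3]^d$. We choose the constant $v>0$ so small that $\bar\tau=vT\le1$ and $2f^0$ is admissible. The alternatives have the form $(1+g)f^0$, where $g$ is smooth, takes values in $[0,1]$, and vanishes for $x_1\ge3\bar\tau/4$. Such a factor changes only the speed along the orbit. The trajectory of $\pi$ is $\zeta^\pi(\tau(t))$, where $\dot\tau=v(1+g(\zeta^\pi(\tau)))$. Thus $vt\le\tau(t)\le2$, and
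\[
\tau(t)-vt=\int_0^{\tau(t)}\frac{g}{1+g}\big(\zeta^\pi(\tau')\big)\,d\tau'.
\]
For $t\ge3T/4$, the range of this integral contains all $\tau'$ with $g(\zeta^\pi(\tau'))\ne0$. Integrating over $t$ gives
\begin{equation}\label{eq:gain}
J_{x_1}(\pi,f^0)=\frac{vT^2}2,\qquad
J_{x_1}\big(\pi,(1+g)f^0\big)\ge\frac{vT^2}2+\frac T8\int_0^2g(\zeta^\pi(\tau))\,d\tau .
\end{equation}

Next we build orbits that fill an open set. Let $y$ be a smooth function on $[0,2]$ that vanishes near $0$. Under the feedback $u_1=y^{(d')}(x_1)$, the orbit satisfies $(\omega_1,\dots,\omega_{d'+1})=(y,y',\dots,y^{(d')})(\tau)$. For $x_1\notin[0,2]$ we extend such feedbacks by their values at the endpoints. Fix a smooth $\chi_1$ that vanishes near $0$ and equals $1$ on $[\bar\tau/8,2]$. For $\theta\in\R^{d-1}$, let $\pi_\theta$ be the policy given by
\[
y_\theta(\tau)=\chi_1(\tau)\sum_{l=0}^{d'}\theta_{l+1}\frac{\tau^l}{l!},\qquad u_l=\theta_{d'+l}\quad(2\le l\le d_u).
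\]
There is a constant $c_0$ such that, for $\norm\theta\le c_0$, the policy $\pi_\theta$ is $(L_\pi/2)$-Lipschitz and has values in $\frac12\cU$. For $\tau\ge\bar\tau/8$, its orbit is $(\tau,U(\tau)\theta)$, where the matrix $U(\tau)$ is upper triangular with unit diagonal and polynomial entries. Define the \emph{label} of $z$ as $\Theta(z)=U(x_1)^{-1}\omega$. The map $z\mapsto(x_1,\Theta(z))$ is polynomial, has a polynomial inverse, and preserves volume. In particular, the label is $C$-Lipschitz along the orbit of any $\pi\in\Lip$.

Choose at least $ch^{-(d-1)}$ points $\theta^i$ of norm at most $c_0$ that are $4h$-separated. Fix a smooth $\chi_2:\R\to[0,1]$ that equals $1$ on $[\bar\tau/4,3\bar\tau/4]$ and vanishes outside $[\bar\tau/8,\bar\tau]$. Define the penalty
\[
P(z)=\chi_2(x_1)\min\Big\{2h,\ \min_i\norm{\Theta(z)-\theta^i}\Big\}.
\]
It is $C$-Lipschitz on $\R^d$, because on the strip $0\le x_1\le\bar\tau$ the second factor is constant outside a bounded set that does not depend on $h$. It vanishes on the orbit of each $\pi_{\theta^i}$. Consider a reward $r=x_1-\vartheta P$ with $0\le\vartheta\le1$, and a class $\Pi\subseteq\Lip$ that contains all $\pi_{\theta^i}$. By \eqref{eq:gain},
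\begin{equation}\label{eq:null}
J_r(\pi,f^0)\le vT^2/2,\qquad \operatorname{gap}_0(\pi)=\vartheta J_P(\pi,f^0).
\end{equation}
A policy with $i\notin I(\pi)$ has the same return under $f^i$ as under $f^0$. To check (i), it is therefore enough to find one policy in $\Pi$ whose return under $f^i$ is at least $vT^2/2+\Delta$.

\begin{lemma}[Tubes]\label{lem:tube}
There is a family satisfying (i) and (ii) with $M\ge ch^{-(d-1)}$ and $\Delta=ch^{\nu+1/2}$. It uses $\Pi=\Lip$ if $\nu\ge3/2$, and $\Pi=\{\pi_{\theta^i}\}_i$ otherwise.
\end{lemma}

\begin{proof}
Let $r=x_1-P$ and $W_i=\{z:|x_1-\bar\tau/2|<\bar\tau/4,\ \norm{\Theta(z)-\theta^i}<h\}$. Set $f^i=(1+g_i)f^0$, where
\[
g_i(z)=ah^{\nu+1/2}\,\psi\Big(\frac{x_1-\bar\tau/2}{\bar\tau/4}\Big)\,\psi\Big(\frac{\Theta(z)-\theta^i}h\Big).
\]
The sets $W_i$ lie in a fixed bounded set and have volume at most $Ch^{d-1}$. So \eqref{eq:bump} gives $\norm{g_if^0}_{H^s}\le Ca$, and $f^i$ is admissible for small $a$.

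The policy $\pi_{\theta^i}$ pays no penalty. On its orbit, $g_i=ah^{\nu+1/2}$ for $|\tau-\bar\tau/2|\le\bar\tau/8$. So \eqref{eq:gain} gives (i).

For the finite class, $|I(\pi)|=1$ and (ii) is trivial. Now let $\nu\ge3/2$ and $\pi\in\Lip$. For each $i\in I(\pi)$, pick a time at which $z^{\pi,f^0}$ is in $W_i$. Consider two consecutive picked times, the first of which belongs to $W_i$. Between them, $\chi_2=1$, and $\norm{\Theta-\theta^i}$ passes from below $h$ to above $3h$. It therefore spends time at least $ch$ in $[h,2h]$, and there $P\ge h$. By \eqref{eq:null}, $\operatorname{gap}_0(\pi)\ge ch^2(|I(\pi)|-1)$. Since $h^2\ge h^{\nu+1/2}$ and gaps are nonnegative, (ii) follows.
\end{proof}

\begin{lemma}[Pockets]\label{lem:pocket}
For $\Pi=\Lip$, there is a family satisfying (i) and (ii) with $M\ge ch^{-d}$ and $\Delta=ch^{\nu+1}$.
\end{lemma}

\begin{proof}
Choose at least $c/h$ points $\tau_l\in[3\bar\tau/8,5\bar\tau/8]$ that are $4h$-separated. We index the alternatives by the pairs $(i,l)$, of which there are at least $ch^{-d}$. Fix a smooth $\Psi$ supported in $(-1,1)$ with $\Psi^{(d')}(0)\ne0$. Let the detour $\pi_{il}$ be obtained from $\pi_{\theta^i}$ by replacing $y_{\theta^i}$ with
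\[
y_{\theta^i}(\tau)+h^{d'+1}\Psi\Big(\frac{\tau-\tau_l}h\Big).
\]
The added term has derivatives of size $\cO(h)$ up to order $d'$, and of size $\cO(1)$ at order $d'+1$. After multiplying $\Psi$ by a small constant, we thus have $\pi_{il}\in\Lip$. The orbit of $\pi_{il}$ agrees with that of $\pi_{\theta^i}$ except for $|\tau-\tau_l|<h$, and we may assume that its label is within $h$ of $\theta^i$ there.

Let $z^{il}=\zeta^{\pi_{il}}(\tau_l)$. Its coordinate $u_1$ differs from that of $\zeta^{\pi_{\theta^i}}(\tau_l)$ by $h|\Psi^{(d')}(0)|$. Since $U(\tau_l)$ is bounded, $P(z^{il})=\norm{\Theta(z^{il})-\theta^i}\ge ch$. Two distinct points $z^{il}$ differ by at least $4h$ in $x_1$ or by at least $2h$ in label, so they are $ch$-separated. As $P$ is $C$-Lipschitz, there is a constant $\rho\in(0,1]$ such that the balls of radius $2\rho h$ around these points are disjoint and $P\ge ch$ on each of them. Let $W_{il}$ be the open ball of radius $\rho h$ around $z^{il}$, and set
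\[
g_{il}(z)=ah^\nu\psi\Big(\frac{z-z^{il}}{\rho h}\Big),\qquad f^{il}=(1+g_{il})f^0,\qquad r=x_1-a'h^{\nu-1}P .
\]
The constant $a'\in(0,1]$ is chosen below. For small $h$, $g_{il}$ vanishes for $x_1\ge3\bar\tau/4$. By \eqref{eq:bump}, $f^{il}$ is admissible for small $a$.

The orbit of $\pi_{il}$ is $C$-Lipschitz and passes through $z^{il}$. So the integral of $g_{il}$ along it is at least $cah^{\nu+1}$. Under $f^{il}$, the detour lasts at most $2h/v$, and $P\le2h$ during it. By \eqref{eq:gain},
\[
J_r(\pi_{il},f^{il})\ge\frac{vT^2}2+cah^{\nu+1}-\frac{4a'}vh^{\nu+1}.
\]
A small enough constant $a'$ gives (i).

Under $f^0$, every trajectory has speed at most $C$ and starts outside the balls of radius $2\rho h$. If it meets $W_{il}$, it spends time at least $ch$ in the corresponding larger ball. These balls are disjoint, so \eqref{eq:null} gives $\operatorname{gap}_0(\pi)\ge ca'h^{\nu+1}|I(\pi)|$. This proves (ii).
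\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Lemmas~\ref{lem:rest}, \ref{lem:tube} and~\ref{lem:pocket}, take $h=c'N^{-1/d_u}$, $h=c'N^{-1/(d-1)}$ and $h=c'N^{-1/d}$, respectively. For a small enough constant $c'$, the constructions apply and $M\ge4N$. Lemma~\ref{lem:search} gives the three lower bounds
\[
cN^{1-\frac{\nu}{d_u}},\qquad cN^{1-\frac{\nu+1/2}{d-1}},\qquad cN^{1-\frac{\nu+1}{d}}.
\]
The family that attains the minimum in \eqref{eq:alpha} gives $\E R_N\ge cN^{1-\alpha}$. If $\alpha>1$, use the first family for a single episode, which gives $\E R_N\ge\E R_1\ge c$.
\end{proof}

\end{document}
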